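# Binary Possibilistic Utility Without the Completeness Axiom

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy characterized the preferences over possibilistic lotteries that are represented by one binary utility function on a finite uncertainty scale. For a finite set of prizes, we characterize the possibly incomplete preferences that are the unanimous verdict of a *set* of binary utility functions. The theorem holds on every finite scale with min-based mixtures, and on $[0,1]$ with mixtures based on any continuous t-norm. It assumes neither best and worst prizes nor equivalent standard lotteries. One of its axioms, regularity, is redundant exactly when the scale has countably many idempotents. On finite scales we also determine when all the functions can share the normalization of Giang and Shenoy, which sets represent a given preference, and, asymptotically, how many functions are needed in the worst case.

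## 1 Introduction

This paper extends the representation theorem of Giang and Shenoy [7, Theorem 2] to decision makers who cannot compare every pair of lotteries.

Qualitative decision theory is meant for situations in which utilities are hard to assess. Yet the axioms of [7] require an exact equivalent for every prize among the lotteries on a best and a worst prize. A committee whose members disagree, or an agent who is unsure of her own assessment, has no such equivalents. For probabilistic lotteries the remedy goes back to Aumann [1]. Dubra, Maccheroni and Ok [5] proved that a closed pre-order satisfying independence is the unanimity relation of a set of expected utilities. We will see that the literal possibilistic translation of their theorem is false, and we identify the missing axioms.

The theorem of [7] has been extended several times. Weng [12] observed that its completeness axiom follows from the others, so that merely deleting it gains nothing. He also gave an axiomatization based on weak independence. Godo and Zapico [8] treated infinite settings and related binary utility to lexicographic criteria. Incomparable lotteries appear in the work of Zapico [14], whose scales are distributive lattices, and of Weng [13], whose scales are partially ordered semirings; see also the variant with unnormalized lotteries in [12]. These representations use a single utility function with partially ordered values. The closest to ours is [13], which still requires an equivalent standard lottery for each prize. On the linearly ordered scales considered here, it therefore yields only complete preferences.

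Our proof borrows two ideas. The first is to attach a closure operator to a preference, following Kreps [11] and, for incomplete preferences, Chambers, Miller and Yenmez [2]. The second is to obtain a separating form by inverting a closed element, as Cohen, Gaubert and Quadrat [3] and Gaubert and Katz [6] do in max-plus algebra. Inversion is not available for min, which needs a different argument.

Section 2 reviews the existing utilities. Section 3 gives the new axioms and the representation theorem. Section 4 compares the result with the earlier systems on finite scales, treats normalization and size, and gives examples. Section 5 concludes.

## 2 Binary, Pessimistic and Optimistic Utilities

### 2.1 Scales and Lotteries

We write $\vee$ for max and $\wedge$ for min. A *scale* $(V,\otimes)$ is of one of two kinds.

- A *finite scale* is a finite set $V\subseteq[0,1]$ containing $0$ and $1$, with $\otimes=\wedge$. This is the setting of [7].
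- A *continuous scale* is $V=[0,1]$ with a continuous t-norm $\otimes$, that is, a continuous, commutative, associative, nondecreasing operation with unit $1$.

Intervals are always taken in $V$. Let $E=\{e\in V: e\otimes e=e\}$ be the closed set of *idempotents*. On a continuous scale, a *gap* is a connected component $(p,q)$ of $[0,1]\setminus E$. A finite scale has no gaps.

We use the structure theorem for continuous t-norms [10, Chapter 5]. For each gap $(p,q)$, the interval $[p,q]$ is closed under $\otimes$, and there is a continuous strictly decreasing $g:[p,q]\to[0,\infty]$ with $g(q)=0$ and

$$g(w\otimes \alpha)=\min(g(w)+g(\alpha),\,g(p))\qquad (w,\alpha\in[p,q]). \tag{1}$$

If $w$ and $\alpha$ do not lie in the closure of a common gap, or if one of them is idempotent, then $w\otimes\alpha=w\wedge\alpha$.

Let $X$ be a finite set of $n\ge2$ prizes. A *lottery* is a map $\pi:X\to V$ with maximum $1$, and $\Pi_X$ is the compact set of all lotteries. We put $\pi(A)=\max_{x\in A}\pi(x)$, with $\pi(\emptyset)=0$. A prize is identified with its indicator function. The symbols $\le,\vee,\wedge,\otimes$ apply pointwise. For $\lambda\vee\mu=1$, the *mixture* of $\pi$ and $\rho$ is

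$$(\lambda/\pi,\mu/\rho)=(\lambda\otimes\pi)\vee(\mu\otimes\rho).$$

In particular $\pi\vee\rho$ is a mixture. So is $\pi\vee v=(1/\pi,v/\mathbf 1)$ for $v\in V$, where $\mathbf 1$ is the constant lottery.

### 2.2 The Three Utilities

The binary scale is $U_V=\{\langle\lambda,\mu\rangle\in V^2:\lambda\vee\mu=1\}$. It is linearly ordered by setting $\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle$ iff $\lambda\ge\lambda'$ and $\mu\le\mu'$. An *assessment* is a map $u=\langle a,b\rangle:X\to U_V$. Its utility function is

$$QU_u(\pi)=\langle a[\pi],b[\pi]\rangle,\qquad\text{where } a[\pi]=\max_{x\in X}\ \pi(x)\otimes a(x).$$

For every $a:X\to V$ we have

$$a[(\lambda/\pi,\mu/\rho)]=(\lambda\otimes a[\pi])\vee(\mu\otimes a[\rho]). \tag{2}$$

Given distinct prizes $\overline x$ and $\underline x$, the lotteries $(\lambda/\overline x,\mu/\underline x)$ are called *standard*. An assessment is *normalized* if $u(\overline x)=\langle1,0\rangle$ and $u(\underline x)=\langle0,1\rangle$. It then gives this standard lottery the value $\langle\lambda,\mu\rangle$. The system $\mathcal S$ of [7] consists of four axioms.

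**B1.** $\succeq$ is reflexive, transitive and complete.

**B2.** $(\lambda/\overline x,\mu/\underline x)\succeq(\lambda'/\overline x,\mu'/\underline x)$ iff $\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle$.

**B3.** If $\pi\sim\pi'$, then $(\lambda/\pi,\mu/\rho)\sim(\lambda/\pi',\mu/\rho)$.

**B4.** Every prize is indifferent to a standard lottery.

**Theorem 1 (Giang and Shenoy [7]).** *On a finite scale, $\succeq$ satisfies $\mathcal S$ iff there is a normalized assessment $u$ such that $\pi\succeq\pi'$ is equivalent to $QU_u(\pi)\ge QU_u(\pi')$.*

The optimistic and pessimistic utilities of Dubois *et al.* [4], axiomatized by the systems $\mathcal S_O$ and $\mathcal S_P$, are

$$QU^+(\pi)=\max_x\, h(\pi(x))\wedge w(x),\qquad QU^-(\pi)=\min_x\, \nu(h(\pi(x)))\vee w(x).$$

Here $h$ is an order preserving map from a finite scale onto a chain $U\subseteq[0,1]$, $\nu$ is the order reversing involution of $U$, and $w:X\to U$.

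## 3 Binary Utility Without Completeness

A nonempty set $\mathcal U$ of assessments *represents* a relation $\succeq$ on $\Pi_X$ if

$$\pi\succeq\pi'\iff QU_u(\pi)\ge QU_u(\pi')\ \text{ for all }u\in\mathcal U.$$

We denote the following system by $\mathcal S_M$.

**M1 (Pre-order).** $\succeq$ is reflexive and transitive.

**M2 (Weak independence).** If $\pi\succeq\pi'$, then $(\lambda/\pi,\mu/\rho)\succeq(\lambda/\pi',\mu/\rho)$.

**M3 (No compensation).** Let $\pi\le\rho\le\pi'$. If $\pi\succeq\pi'$, then $\pi\succeq\rho$. If $\pi'\succeq\pi$, then $\rho\succeq\pi$.

**M4 (Cancellation).** Let $e\in E$ and $\pi\wedge e=\pi'\wedge e$. If $(1/\pi,e/\rho)\succeq(1/\pi',e/\rho)$, then $\pi\succeq\pi'$.

**M5 (Closedness).** $\succeq$ is a closed subset of $\Pi_X\times\Pi_X$.

**M6 (Regularity).** Let $\pi_t=(1/\pi,t/\rho)$ and $r<r'$. If $\pi_r\not\succeq\pi_{r'}$, there are $s<s'$ in $[r,r']$ such that $\pi_t\not\succeq\pi_{t'}$ whenever $s\le t<t'\le s'$. The same holds with $\preceq$ in place of $\succeq$.

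Axiom M2 is the form of independence used in [12]. Axiom M3 says that if an increase of possibilities brings no gain, then no part of it does, and likewise for losses. Given M1, it follows from either of the two attitude axioms of [4]: uncertainty aversion ($\pi\le\pi'$ implies $\pi\succeq\pi'$) and uncertainty attraction (the reverse). Axiom M4 says that a branch of weight $e$ cannot conceal a difference lying wholly above level $e$. It is vacuous when $E=\{0,1\}$.

On a finite scale only M1–M4 matter. There M5 is trivial, and M6 follows from transitivity with $s$ and $s'$ consecutive.

Each axiom is preserved when the relation is reversed. Each is also preserved under intersections of relations. For M6 this holds because a comparison failing in the intersection fails in one of the relations, and the interval $[s,s']$ for that relation serves for the intersection.

The proof of the representation theorem rests on four lemmas.

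**Lemma 1.** *Let $a:X\to V$. Let $h:V\to[0,1]$ be the identity, or a continuous nondecreasing map with $h(v\otimes w)=h(v)\wedge h(w)$. The relation defined by $h(a[\pi])\ge h(a[\pi'])$ satisfies M1–M5. If $h$ is the identity, it also satisfies M6.*

**Proof:** M1 and M5 are clear, and M2 follows from (2). M3 holds because $h(a[\pi])$ is nondecreasing in $\pi$.

For M4, note that $e\wedge a[\pi]=\max_x (e\wedge\pi(x))\otimes a(x)=e\wedge a[\pi']$. So either $a[\pi]=a[\pi']$, or both values are at least $e$. In the first case the conclusion holds. In the second, mixing in $\rho$ with weight $e$ changes neither value.

For M6 we may assume that the scale is continuous. Put $\alpha=a[\rho]$ and $f(t)=a[\pi_t]=a[\pi]\vee(t\otimes\alpha)$. If $\alpha\in E$, then $t\otimes\alpha=t\wedge\alpha$. If $\alpha$ lies in a gap $(p,q)$, then $t\otimes\alpha$ equals $t$ on $[0,p]$ and $\alpha$ on $[q,1]$. On $[p,q]$, by (1), it equals $p$ up to some point and then increases strictly.

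In both cases $[0,1]$ splits into finitely many closed intervals, on each of which $f$ is constant or strictly increasing. Hence $f(r)<f(r')$ implies that $f$ is strictly increasing on a nondegenerate subinterval of $[r,r']$. The second clause of M6 is vacuous because $f$ is nondecreasing. ∎

**Lemma 2.** *Assume M1–M5. For each lottery $\pi$, the set $\{\rho\in\Pi_X:\rho\ge\pi,\ \pi\succeq\rho\}$ has a greatest element $c(\pi)$. Moreover:*

*(i) If $\rho\ge\pi$, then $\pi\succeq\rho$ iff $\rho\le c(\pi)$.*

*(ii) The map $c$ is nondecreasing and $c(c(\pi))=c(\pi)$.*

*(iii) If $\theta=c(\theta)$, $\rho\succeq\rho'$ and $\lambda\otimes\rho\le\theta$, then $\lambda\otimes\rho'\le\theta$.*

*(iv) If $e\in E$ and $e\le\pi(y)$, then $c(\pi\vee e)(y)=c(\pi)(y)$.*

*(v) If lotteries $\rho_j$ decrease to $\rho$, then $c(\rho_j)$ decreases to $c(\rho)$.*

**Proof:** The set contains $\pi$ and is compact by M5. It is closed under $\vee$, since for two members M2 gives $\pi\succeq\rho=\pi\vee\rho\succeq\rho'\vee\rho$. For each prize, choose a member that is largest at that prize. The join of these members is $c(\pi)$.

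(i) This follows from the definition and M3.

(ii) If $\pi\le\pi'$, then $\pi'=\pi\vee\pi'\succeq c(\pi)\vee\pi'$, so $c(\pi)\le c(\pi')$. Also $\pi\succeq c(\pi)\succeq c(c(\pi))$, so $c(c(\pi))\le c(\pi)$.

(iii) By M2, $\theta=(\lambda/\rho,1/\theta)\succeq(\lambda/\rho',1/\theta)$. Apply (i).

(iv) Let $w=c(\pi\vee e)(y)$ and $\pi'=(1/\pi,w/y)$. Then $\pi\vee e\le\pi'\vee e\le c(\pi\vee e)$, so $\pi\vee e\succeq\pi'\vee e$ by (i). Since $\pi(y)\ge e$, we have $\pi\wedge e=\pi'\wedge e$. Now M4 gives $\pi\succeq\pi'$, and hence $w\le c(\pi)(y)$. The opposite inequality follows from (ii).

(v) By (ii), the lotteries $c(\rho_j)$ decrease to some $\theta\ge c(\rho)$. By M5, $\rho\succeq\theta$, so $\theta\le c(\rho)$. ∎

Call $a:X\to V$ a *gain index* if $\rho\succeq\rho'$ implies $a[\rho]\ge a[\rho']$. A *loss index* is a gain index of the reversed relation.

In the next two lemmas we assume M1–M5 and fix lotteries $\pi,\pi'$ and a prize $y$. We put

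$$\pi_t=(1/\pi,t/y),\qquad k(t)=c(\pi_t)(y). \tag{3}$$

Note that $k(t)\ge t$.

**Lemma 3.** *Suppose that $t\notin E$ and $k(t)=t<\pi'(y)$. Then some gain index has $a[\pi]<a[\pi']$.*

**Proof:** Let $(p,q)$ be the gap containing $t$. By Lemma 2(iv), $c(\pi_t\vee p)(y)=t$. By Lemma 2(v), there is $v\in(p,q)$ such that $\theta=c(\pi_t\vee v)$ satisfies

$$\theta\ge\pi\vee v,\qquad \theta(y)<q\wedge\pi'(y). \tag{4}$$

Extend $g$ to $[0,1]$ by the value $g(p)$ below $p$ and the value $0$ above $q$. Then (1) holds for all $w\in[0,1]$ and $\alpha\in[p,q]$.

We have $0\le g(\theta(x))\le g(v)<g(p)$ for all $x$. So we can define $a(x)\in[v,q]$ and $d(\rho)$ by

$$g(a(x))=g(v)-g(\theta(x)),\qquad d(\rho)=\max_x\big(g(\theta(x))-g(\rho(x))\big).$$

Since a lottery $\rho$ takes the value $1$, we have $0\le d(\rho)\le g(v)$ and $a[\rho]\in[v,q]$. By (1),

$$g(a[\rho])=\min_x g(\rho(x)\otimes a(x))=g(v)-d(\rho).$$

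Thus $a[\rho]$ is a strictly increasing function of $d(\rho)$.

Let $\lambda\in[v,q]$. Since $\lambda\otimes\rho(x)\le q$ and $\theta(x)>p$, the inequality $\lambda\otimes\rho(x)\le\theta(x)$ is equivalent to $g(\lambda\otimes\rho(x))\ge g(\theta(x))$. By (1) this is equivalent to $g(\lambda)+g(\rho(x))\ge g(\theta(x))$. Hence

$$\lambda\otimes\rho\le\theta\iff d(\rho)\le g(\lambda). \tag{5}$$

Suppose that $\rho\succeq\rho'$. Choose $\lambda\in[v,q]$ with $g(\lambda)=d(\rho)$. Then (5) and Lemma 2(iii) give $d(\rho')\le d(\rho)$. So $a$ is a gain index. Finally, (4) gives $d(\pi)=0$ and $d(\pi')\ge g(\theta(y))-g(\pi'(y))>0$. ∎

**Lemma 4.** *Suppose that $s<s'\le\pi'(y)$, that $[s,s']\subseteq E$, and that $k(t)=t$ for all $t\in[s,s')$. Then some gain index has $a[\pi]<a[\pi']$.*

**Proof:** For $t\in[s,s')$ put $\theta_t=c(\pi\vee t)=c(\pi_t\vee t)$. These lotteries are nondecreasing in $t$ and satisfy $\theta_t\ge t$. By Lemma 2(iv), $\theta_t(y)=t$.

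Go through the prizes one at a time. If the current prize $x$ has $\theta_t(x)>t$ for some $t\in[s,s')$, replace $[s,s']$ by $[t,\ s'\wedge\theta_t(x)]$. The hypotheses remain true, and $x$ now has one of two properties:

(a) $\theta_t(x)=t$ for all $t\in[s,s')$;

(b) $\theta_t(x)\ge s'$ for all $t\in[s,s')$.

Both properties pass to subintervals, so at the end every prize has one of them. Let $A$ be the set of prizes with property (a). It contains $y$. Let $a$ equal $s'$ on $A$ and $s$ elsewhere. Since $s$ and $s'$ are idempotent,

$$a[\rho]=s\vee(s'\wedge\rho(A)).$$

Suppose that $\rho\succeq\rho'$, and put $t=a[\rho]$. If $t=s'$, then $a[\rho']\le t$ trivially. If $t<s'$, then $\rho(A)\le t$, so $s'\otimes\rho\le\theta_t$ by (a) and (b). Lemma 2(iii) gives $s'\otimes\rho'\le\theta_t$, and (a) then gives $a[\rho']\le t$. So $a$ is a gain index.

Since $\pi\le\theta_s$, we have $a[\pi]=s$. Since $y\in A$, we have $a[\pi']=s'$. ∎

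We can now prove the main result.

**Theorem 2.** *Let $X$ be finite. On any finite or continuous scale, a relation on $\Pi_X$ satisfies $\mathcal S_M$ iff it is represented by a nonempty set of assessments.*

**Proof:** ($\Rightarrow$) Let $\mathcal U$ consist of the assessments $\langle a,\mathbf 1\rangle$ with $a$ a gain index and $\langle\mathbf 1,b\rangle$ with $b$ a loss index. It contains $\langle\mathbf 1,\mathbf 1\rangle$. By construction, $\pi\succeq\pi'$ implies $QU_u(\pi)\ge QU_u(\pi')$ for all $u\in\mathcal U$.

Now suppose that $\pi\not\succeq\pi'$. We must find $u\in\mathcal U$ with $QU_u(\pi)<QU_u(\pi')$. By transitivity, $\pi\not\succeq\pi\vee\pi'$ or $\pi\vee\pi'\not\succeq\pi'$.

Consider the first case. By Lemma 2(i) there is a prize $y$ with $c(\pi)(y)<\pi'(y)$. Call these two numbers $r$ and $r'$, and use the notation (3). Since $\pi\le\pi_r\le c(\pi)$, we have $c(\pi_r)=c(\pi)$. Hence $k(r)=r$ and $\pi_r\not\succeq\pi_{r'}$.

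Take $s<s'$ in $[r,r']$ as in M6. Then $k(t)=t$ for every $t\in[s,s')$. Indeed, otherwise $t'=k(t)\wedge s'$ exceeds $t$ and $\pi_t\le\pi_{t'}\le c(\pi_t)$. This gives $\pi_t\succeq\pi_{t'}$, contrary to the choice of $s$ and $s'$.

If some $t\in[s,s')$ is not idempotent, Lemma 3 applies. Otherwise $[s,s']\subseteq E$, because $E$ is closed and equals $V$ on a finite scale, and Lemma 4 applies. In either event there is a gain index with $a[\pi]<a[\pi']$, and we take $u=\langle a,\mathbf 1\rangle$.

In the second case, apply the same argument to the reversed relation, with $\pi$ and $\pi'$ exchanged. It gives a loss index with $b[\pi']<b[\pi]$, and we take $u=\langle\mathbf 1,b\rangle$.

($\Leftarrow$) A represented relation is an intersection of relations $a[\pi]\ge a[\pi']$ and of reverses of such relations. It satisfies $\mathcal S_M$ by Lemma 1. ∎

It follows that the axioms capture everything that can be inferred from a partial elicitation.

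**Corollary 1.** *Let $\Gamma$ be a set of weak comparisons between lotteries. The smallest relation that contains $\Gamma$ and satisfies $\mathcal S_M$ is represented by the set $\mathcal U_\Gamma$ of all assessments that agree with $\Gamma$.*

**Proof:** The set $\mathcal U_\Gamma$ contains the constant assessments. The relation it represents contains $\Gamma$ and satisfies $\mathcal S_M$. By Theorem 2, any other such relation is represented by a subset of $\mathcal U_\Gamma$, and so contains this one. ∎

We next determine on which scales the regularity axiom is needed.

**Theorem 3.** *On a given scale, M1–M5 imply M6 iff $E$ is finite or countably infinite.*

**Proof:** Finite scales were dealt with above, so let the scale be continuous.

(If) The proof of Theorem 2 used M6 only after reaching $k(r)=r<r'=\pi'(y)$. We show that Lemma 3 applies at that point without it.

By Lemma 2(v), $k$ is right continuous. Also $k(k(t))=k(t)$, because $\pi_t\le\pi_{k(t)}\le c(\pi_t)$. Let $F$ be the set of fixed points of $k$ in $[r,r')$. It contains $r$. If $t\in F$ and $t'\downarrow t$, the numbers $k(t')$ are fixed points that exceed $t$ and converge to $t$. So $F$ has no isolated point, and its closure is perfect and hence uncountable.

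As $E$ is closed and countable, some $t\in F$ lies outside $E$, and Lemma 3 applies. The relation is therefore representable, and so satisfies M6.

(Only if) If $E$ is uncountable, it contains a nowhere dense Cantor set $K$. Let $h$ be the distribution function of a nonatomic probability measure on $K$. It is continuous and nondecreasing, with $h(0)=0$ and $h(1)=1$. It is constant on the closure of each gap, so $h(v\otimes w)=h(v)\wedge h(w)$.

Fix distinct prizes $x$ and $y$. By Lemma 1, the relation $h(\pi(y))\ge h(\pi'(y))$ satisfies M1–M5. For $\pi_t=(1/x,t/y)$ we have $\pi_0\not\succeq\pi_1$. But every nondegenerate interval has a nondegenerate subinterval on which $h$ is constant. So M6 fails. ∎

Thus M1, M2, M3 and M5 suffice for the product and Łukasiewicz t-norms, whereas min on $[0,1]$ needs M6.

## 4 One Assessment or Many

Throughout this section the scale is finite, except in Example 2.

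Each of $\mathcal S$, $\mathcal S_O$ and $\mathcal S_P$ implies $\mathcal S_M$. For $\mathcal S$ this follows from Theorems 1 and 2. For the other two, choose $a$ and $b$ with $h\circ a=w$ and $h\circ b=\nu\circ w$. Then $QU^+(\pi)=h(a[\pi])$ and $QU^-(\pi)=\nu(h(b[\pi]))$, and Lemma 1 applies. The corresponding inclusions in $\mathcal S$, stated in [7, Theorem 3], require relaxing B2, since $QU^+$ and $QU^-$ each make some distinct standard lotteries indifferent.

Theorem 2 does not require the assessments to be normalized. To see when they can be, we describe a relation level by level. Write $t^-$ and $t^+$ for the predecessor and successor of $t$ in $V$.

For $t>0$, a *gain set at level $t$* is a nonempty proper subset $A$ of $X$ such that $\rho\succeq\rho'$ and $\rho'(A)\ge t$ imply $\rho(A)\ge t$. Let $\mathcal G_t$ be the family of these sets. The family $\mathcal L_t$ of *loss sets* is defined in the same way for the reversed relation. The *cut* of $a$ at $t$ is $\{a\ge t\}=\{x:a(x)\ge t\}$.

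**Lemma 5.** *Assume M1–M4.*

*(i) A map $a$ is a gain index iff $\{a\ge t\}\in\mathcal G_t\cup\{\emptyset,X\}$ for all $t>0$.*

*(ii) $\pi\not\succeq\pi'$ iff, for some $t>0$, there is $A\in\mathcal G_t$ with $\pi(A)<t\le\pi'(A)$, or there is $B\in\mathcal L_t$ with $\pi'(B)<t\le\pi(B)$.*

**Proof:** We have $a[\rho]\ge t$ iff $\rho(\{a\ge t\})\ge t$, which gives (i). In (ii), the "if" part is the definition of the two families. Conversely, Theorem 2 provides a gain index with $a[\pi]<a[\pi']$ or a loss index with $b[\pi']<b[\pi]$. Take its cut at the larger of the two values. ∎

We say that a set as in (ii) *refutes* $\pi\succeq\pi'$.

Now fix distinct prizes $\overline x$ and $\underline x$. The following axiom replaces the exact equivalents of B4 by bounds.

**B4′ (Interpolation).** Let $\sigma$ and $\tau$ be standard. If $(\lambda/\pi,\mu/\sigma)\succeq\tau$, there is a standard $\sigma'$ with $\pi\succeq\sigma'$ and $(\lambda/\sigma',\mu/\sigma)\succeq\tau$. The same holds with $\preceq$ in place of $\succeq$.

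**Theorem 4.** *On a finite scale, a relation satisfies M1–M4, B2 and B4′ iff it is represented by a nonempty set of normalized assessments.*

**Proof:** ($\Rightarrow$) The hypotheses are unchanged if we reverse the relation and exchange $\overline x$ with $\underline x$. We refer to this symmetry as duality.

Take $\lambda=0$ and $\tau=\sigma$ in B4′. Together with B2, this gives $\overline x\succeq\pi\succeq\underline x$ for all $\pi$. Comparing these two prizes with a prize inside and a prize outside a gain set shows that every gain set contains $\overline x$ and omits $\underline x$. Dually, every loss set contains $\underline x$. So when $\pi'(\underline x)=1$, only a gain set can refute $\pi\succeq\pi'$.

Put $\sigma_v=(v/\overline x,1/\underline x)$. Then $\sigma_v(A)=v$ for every gain set $A$.

*Step 1.* Let $G_t$ be the union of the members of $\mathcal G_t$. We claim that

$$x\notin G_t\ \Longrightarrow\ \sigma_{t^-}\succeq x. \tag{6}$$

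A gain set refuting $\sigma_{t^-}\succeq(t/x,1/\underline x)$ would have level $t$ and contain $x$. So this comparison holds when $x\notin G_t$. By B4′ there is a standard $\sigma'\succeq x$ with $\sigma_{t^-}\succeq(t/\sigma',1/\underline x)$. By B2, $t\wedge\sigma'(\overline x)\le t^-$, so $\sigma'(\overline x)\le t^-$. Hence $\sigma_{t^-}\succeq\sigma'\succeq x$, which proves (6).

By (6) and B2, $\overline x\in G_t$. Thus $G_t$ is a nonempty union of members of $\mathcal G_t$ and omits $\underline x$, so $G_t\in\mathcal G_t$. If $l\ge t$ and $x\notin G_t$, then (6) and $\sigma_{t^-}(G_l)<l$ give $x\notin G_l$. The sets $G_t$ therefore decrease with $t$. They are the cuts of a gain index $a^*$ with $a^*(\overline x)=1$ and $a^*(\underline x)=0$.

Let $b$ be any loss index with $b(\underline x)=1$ and $b(\overline x)=0$. If $a^*(x)<1$, then $\sigma_{1^-}\succeq x$ by (6), so $b(x)\ge b[\sigma_{1^-}]=1$. Hence $\langle a^*,b\rangle$ is a normalized assessment. Dually, there is a loss index $b^*$ such that $\langle a,b^*\rangle$ is a normalized assessment for every gain index $a$ with $a(\overline x)=1$ and $a(\underline x)=0$.

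*Step 2.* We claim that for $0<t<1$, every $A\in\mathcal G_t$ contains a member of $\mathcal G_{t^+}$. Suppose not, and let $\chi$ be the indicator of $X\setminus A$. Then $\chi(A')=1$ for all $A'\in\mathcal G_{t^+}$.

A gain set refuting $(1/\chi,t/\overline x)\succeq\sigma_{t^+}$ would have level $t^+$, so there is none, and the comparison holds. By B4′ there is a standard $\sigma'$ with $\chi\succeq\sigma'$ and $(1/\sigma',t/\overline x)\succeq\sigma_{t^+}$. By B2, $\sigma'(\overline x)\ge t^+$. Thus $\sigma'(A)\ge t$ while $\chi(A)=0$, contradicting $A\in\mathcal G_t$.

*Step 3.* Let $A\in\mathcal G_t$. Form a decreasing chain of gain sets, one at each positive level: use $G_l$ at levels $l<t$, use $A$ at level $t$, and apply Step 2 repeatedly above $t$. These sets are the cuts of a gain index $a$ with $a(\overline x)=1$ and $a(\underline x)=0$. Put the normalized assessment $\langle a,b^*\rangle$ in $\mathcal U$. Do this for every gain set, and dually for every loss set.

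All members of $\mathcal U$ agree with $\succeq$. Every set that refutes a comparison is a cut of a member at the appropriate level. By Lemma 5(ii), $\mathcal U$ represents $\succeq$.

($\Leftarrow$) Theorem 2 gives M1–M4. A standard lottery has the same value $\langle\lambda,\mu\rangle$ under every normalized assessment, which gives B2.

For B4′, choose $u\in\mathcal U$ minimizing $QU_u(\pi)$, and let $\sigma'$ be the standard lottery of that value. Then $\pi\succeq\sigma'$. By (2), the standard lottery $(\lambda/\sigma',\mu/\sigma)$ has value $QU_u((\lambda/\pi,\mu/\sigma))$, which is at least the value of $\tau$. For the second clause, maximize instead. ∎

**Corollary 2.** *A representing set of normalized assessments has exactly one member iff B4 holds.*

**Proof:** We have $x\sim(\lambda/\overline x,\mu/\underline x)$ iff $u(x)=\langle\lambda,\mu\rangle$ for every member $u$. ∎

The preferences of Theorem 1 are thus the one-member case of Theorem 4.

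We return to assessments that need not be normalized, and ask how far a relation determines them. A member of $\mathcal G_t$ or $\mathcal L_t$ is *irreducible* if it is not a union of smaller members of the same family. We use the following theorem of Kleitman [9]: a family of subsets of an $n$-set that contains no three distinct sets with $A\cup B=C$ has at most $(1+o(1))\binom n{\lfloor n/2\rfloor}$ members.

**Theorem 5.** *Fix a finite scale with $m$ positive levels.*

*(i) Let $\succeq$ satisfy M1–M4. A nonempty set $\mathcal U$ of assessments represents it iff the following holds for every $t>0$. The cuts $\{a\ge t\}$ with $\langle a,b\rangle\in\mathcal U$ lie in $\mathcal G_t\cup\{\emptyset,X\}$ and include every irreducible member of $\mathcal G_t$, and the same is true of the cuts $\{b\ge t\}$ and $\mathcal L_t$.*

*(ii) Let $N(n)$ be the least number such that every relation on $n$ prizes satisfying M1–M4 has a representing set of at most that size. As $n\to\infty$,*

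$$N(n)=(2m+o(1))\binom n{\lfloor n/2\rfloor}.$$

**Proof:** (i) Suppose that $\mathcal U$ represents $\succeq$. Its first components are gain indices, so their cuts are as stated, by Lemma 5(i).

Let $A\in\mathcal G_t$ and $y\in A$. Let $\pi$ equal $t^-$ on $A$ and $1$ elsewhere, and put $\pi'=(1/\pi,t/y)$. Then $\pi\not\succeq\pi'$. Since $b[\pi]\le b[\pi']$ for every $b$, some $\langle a,b\rangle\in\mathcal U$ has $a[\pi]<a[\pi']$. Hence

$$t^-\wedge a(y)\le a[\pi]<t\wedge a(y).$$

This gives $a(y)\ge t$, and $a(x)\le a[\pi]<t$ for $x\notin A$. So $y\in\{a\ge t\}\subseteq A$. Therefore $A$ is a union of cuts from $\mathcal U$ at level $t$, and if irreducible it is one of them. Loss sets are treated in the same way.

Conversely, assume the condition on cuts. By Lemma 5(i), all members of $\mathcal U$ agree with $\succeq$. A set that refutes a comparison is a union of irreducible sets, one of which also refutes it. So $\mathcal U$ represents $\succeq$ by Lemma 5(ii).

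(ii) Let $a_{A,t}$ equal $t$ on $A$ and $t^-$ elsewhere. Its cut at $t$ is $A$, and its other cuts are $\emptyset$ or $X$. By (i), a relation is represented by the assessments $\langle a_{A,t},\mathbf 1\rangle$ for irreducible $A\in\mathcal G_t$, together with $\langle\mathbf 1,a_{B,t}\rangle$ for irreducible $B\in\mathcal L_t$. If there are none, one constant assessment suffices. Kleitman's theorem applies to each of the $2m$ families of irreducible sets, which gives the upper bound.

For the lower bound, let the positive levels be $t_1<\dots<t_m$. For large $n$ put $k_i=\lfloor n/2\rfloor-m-1+i$. Consider the relation represented by all $\langle a_{A,t_i},\mathbf 1\rangle$ and $\langle\mathbf 1,a_{A,t_i}\rangle$ with $|A|=k_i$ and $1\le i\le m$. By the proof of (i), every member of $\mathcal G_{t_i}$ or $\mathcal L_{t_i}$ is a union of $k_i$-sets, and all $k_i$-sets belong to both families. So the irreducible members are exactly the $k_i$-sets.

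No assessment $\langle a,b\rangle$ can supply two of these required cuts. Two cuts of one component are excluded because cuts shrink as the level rises, whereas $k_i$ grows. A cut of $a$ together with a cut of $b$ is excluded because these cover $X$, whereas $k_i+k_j<n$. Every representing set therefore has at least

$$2\sum_{i=1}^m\binom n{k_i}=(2m+o(1))\binom n{\lfloor n/2\rfloor}$$

members. ∎

We close with a calculation and three examples showing that the new axioms M3, M4 and B4′ cannot be omitted.

**Example 1.** Let $V=\{0,.5,1\}$ and $X=\{\overline x,y,z,\underline x\}$. Two normalized assessments disagree about $y$ and $z$, as follows.

| Lottery | $QU_{u_1}$ | $QU_{u_2}$ |
|---|---|---|
| $y$ | $\langle1,.5\rangle$ | $\langle.5,1\rangle$ |
| $z$ | $\langle.5,1\rangle$ | $\langle1,.5\rangle$ |
| $(1/y,1/z)$ | $\langle1,1\rangle$ | $\langle1,1\rangle$ |
| $(1/y,1/\overline x)$ | $\langle1,.5\rangle$ | $\langle1,1\rangle$ |

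The prizes $y$ and $z$ are incomparable. Neither has a standard equivalent, although their mixture has one. The last lottery is strictly preferred to $y$, although no standard lottery lies between the two.

**Example 2 (M3 is needed).** Take any scale and three prizes $x,y,z$. Let $\pi\succeq\pi'$ mean that $\pi'=\pi\vee v$ for some $v\le\pi(x)$. M1 and M5 are clear. M2 holds because mixing with weight $\lambda$ replaces $v$ by $\lambda\otimes v$.

For M4, let $v$ witness the comparison of the two mixtures. If $v\le e$, then $\pi\vee e=\pi'\vee e$, so $\pi=\pi'$. If $v>e$, then $\pi'\ge e$ and hence $\pi\ge e$, so the two mixtures are $\pi$ and $\pi'$ themselves.

However, $x\succeq\mathbf 1$ and $x\not\succeq(1/x,1/y)$, so M3 fails. In particular, pre-order, weak independence and closedness, which correspond to the axioms of [5], are not sufficient on any scale.

**Example 3 (M4 is needed).** Let $V=\{0,.5,1\}$ and $X=\{x,y,z\}$. For any map $\pi:X\to V$, put $R(\pi)=0$ if $\pi(z)>0$, put $R(\pi)=1$ if $\pi(z)=0$ and $\pi(y)=1$, and put $R(\pi)=2$ otherwise. Rank lotteries by $R$.

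Since $R$ is nonincreasing, M3 holds. We have $R(\pi\vee\rho)=R(\pi)\wedge R(\rho)$, and $R(\lambda\wedge\pi)$ is a nondecreasing function of $R(\pi)$ for each $\lambda$. So M2 holds. But M4 fails for $\pi=(1/x,1/y)$, $\pi'=(1/x,.5/y)$, $e=.5$ and $\rho=z$.

**Example 4 (B4′ is needed).** Let $X=\{\overline x,y,\underline x\}$. Let $\pi\succeq\pi'$ mean that $\pi(\overline x)\ge\pi'(\overline x)$ and $\pi(\underline x)\le\pi'(\underline x)$. This relation satisfies B2, and it satisfies M1–M4 by Lemma 1. We have $(1/y,1/\underline x)\sim\underline x$ and $(1/y,1/\overline x)\sim\overline x$. A normalized assessment agreeing with both would have $a(y)=b(y)=0$, which is impossible.

## 5 Conclusion

For finitely many prizes, the system $\mathcal S_M$ describes exactly the comparisons on which a set of binary utility functions agree. On the finite scales of Giang and Shenoy it has four axioms: pre-order, weak independence, no compensation and cancellation. It includes their system and the pessimistic and optimistic systems as special cases. On $[0,1]$ with a continuous t-norm one adds closedness, and also regularity when the idempotents are uncountable.

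On finite scales, the order on standard lotteries and an interpolation axiom characterize the existence of a common normalization, and the original continuity axiom then reduces the set to one assessment. We have not determined the corresponding condition for continuous scales, nor treated infinite sets of prizes.
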